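# Aggregating over Random Partitions Recovers Factors That a Single Partition Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yao and Zhang estimate the latent factors of a spatio-temporal process by halving the set of locations at random, taking the leading singular vectors of the cross-covariance matrix, and averaging over many halvings. We determine what the averaging achieves for a weak factor, when the number of locations $p$ is proportional to the length of the series. There is a range of factor strengths in which one random partition gives an estimate asymptotically orthogonal to the true loading. We prove that in this range the average over all partitions, multiplied by $p$, is close in operator norm to an explicit function of the full sample covariance matrix. Its leading eigenvector is therefore as accurate as the first principal component, down to the threshold at which principal components fail. Up to a logarithm, the number of partitions needed in this range is of order $p$.

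## 1 Introduction

Kriging with a latent factor model requires estimates of the factor loadings. Huang, Yao and Zhang (2016), henceforth HYZ, obtain them from the covariances between two disjoint sets of locations, since those covariances contain no nugget effect. To remove the arbitrariness of the partition, they draw it at random and average the fits. Their Theorem 1 shows by Jensen's inequality, as in bagging (Breiman, 1996), that averaging does no harm. Their convergence rates are the same with and without it.

Each partition discards half of the sample covariances. For a weak factor this can make the fit useless, although the complete data are informative. We ask whether averaging can repair such a loss. Can an average of useless fits, all computed from one data set, find the factor?

We show that it can. In a one-factor model with strength $\theta$ and $p/n\to\gamma$, principal component analysis is informative when $\gamma/\theta^2<1$. One partition is informative only when
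$$\frac{\gamma}{\theta^2}+\frac{\gamma}{(\theta+2\gamma)^2}<1 .$$
Between the two thresholds, the leading eigenvector of the average of $J$ fits is uninformative if $J\ll p$. It agrees asymptotically with the first principal component if $J\gg p\log p$. Above both thresholds, any $J\to\infty$ removes the whole loss caused by partitioning.

The threshold for principal components goes back to Baik, Ben Arous and Péché (2005). The closest work to ours concerns one fixed cross-covariance matrix. Mergny and Zdeborová (2025) found its threshold and singular vector overlaps, and the second threshold above is a special case of their result; see also Léger and Chatelain (2025) and Swain, Ridout and Nemenman (2025). Below that threshold their results say that the overlap tends to zero. We identify the term of order $1/p$, conditionally on the data and simultaneously in all directions.

Taking eigenvectors of an averaged projector is familiar from distributed estimation (Fan, Wang, Wang and Zhu, 2019), where the projectors come from independent samples. Bao, Cheong, Li and Qiu (2026) use one random split of the matrix entries to estimate spikes above the threshold of the split matrix. The form of our limit is suggested by the overlap formulas for free sums of Biane (1998), Allez and Bouchaud (2014) and Bun, Allez, Bouchaud and Potters (2016). For non-outlying eigenvectors those formulas describe averages over spectral windows. Here we need a single extreme eigenvector, and we must average over subsets of coordinates rather than over all subspaces.

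Section 2 gives the model and Section 3 the estimators. The results are in Section 4 and some numerical values in Section 5. All proofs are in the Appendix.

## 2 Model

### 2.1 Setting

At $p=2m$ locations we observe
$$y_t=\sqrt\theta\,a\,x_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where $a$ is a unit loading vector, $x_t$ is a latent series and $\varepsilon_t$ is the nugget effect. The following conditions are assumed throughout.

> **Condition 1.** The strength $\theta\ge0$ is fixed, and $p/n\to\gamma\in(0,\infty)$.
>
> **Condition 2.** The vector $a$ and the sequences $\{x_t\}$ and $\{\varepsilon_t\}$ are independent. The loading $a$ is uniform on the unit sphere, the $\varepsilon_t$ are independent $N(0,I_p)$, and $n^{-1}\sum_t(x_t-\bar x)^2\to1$ in probability.

The serial dependence of $x_t$ is otherwise arbitrary. A fixed $\theta$ is the weakest case, $\delta=1$, in Condition 2 of HYZ, for which their rates require $n\gg p^2$. Condition 2 is a benchmark in which the best possible threshold is known.

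### 2.2 Two thresholds

Let $M=n^{-1}\sum_t(y_t-\bar y)(y_t-\bar y)^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and leading unit eigenvector $\hat a$. Its spectral distribution converges to the Marchenko–Pastur law $\mu$ with ratio $\gamma$. The eigenvalues $\lambda_2$ and $\lambda_p$ converge to the largest and smallest points of the support of $\mu$. If $\theta\le\sqrt\gamma$, then $\lambda_1$ has the same limit as $\lambda_2$. If $\theta>\sqrt\gamma$, then in probability
$$\lambda_1\to1+\gamma+\theta+\frac\gamma\theta,\qquad (a^\top\hat a)^2\to\frac{1-\gamma/\theta^2}{1+\gamma/\theta};\tag{2.1}$$
see Benaych-Georges and Nadakuditi (2012). When $x_t$ is Gaussian white noise and $\theta<\sqrt\gamma$, no estimator has a non-vanishing overlap with $a$ (Miolane, 2017).

Define
$$\Delta(\theta)=1-\frac\gamma{\theta^2}-\frac\gamma{(\theta+2\gamma)^2}.$$
Its unique positive zero is
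$$\theta_*=\big(\gamma^2+\gamma+\gamma\sqrt{1+4\gamma}\big)^{1/2}-\gamma>\sqrt\gamma .$$
This is the threshold for a single partition.

## 3 Estimation

Represent a partition into equal halves by $\sigma\in\{-1,1\}^p$ with $\sum_i\sigma_i=0$. Let $u_\sigma$ and $v_\sigma$ be the leading unit singular vectors of the block $(M_{ij}:\sigma_i=1,\ \sigma_j=-1)$, each extended by zeros to $\mathbb R^p$. Put
$$P_\sigma=u_\sigma u_\sigma^\top+v_\sigma v_\sigma^\top .$$
With one factor and no Laplacian penalty, the HYZ estimate of the latent field is $P_\sigma y_t$. Their aggregated estimate is $\tilde P_Jy_t$, where
$$\tilde P_J=\frac1J\sum_{j=1}^JP_{\sigma_j}$$
and the partitions $\sigma_j$ are drawn independently and uniformly.

Write $\bar P=\mathrm E_\sigma P_\sigma$ for the average over all partitions. We estimate the loading by a leading unit eigenvector $\tilde a_J$ of $\tilde P_J$.

## 4 Asymptotic properties

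We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 4.1 On the aggregated smoother

Put $\theta_+=\theta_*$, $\theta_-=\theta_*+2\gamma$, and
$$\omega_\pm=1+\gamma\pm\Big(\theta_\pm+\frac\gamma{\theta_\pm}\Big),\qquad c_\pm=\frac{\gamma(\theta_*+\gamma)^2}{\theta_\mp^2}.$$
The interval $(\omega_-,\omega_+)$ contains the support of $\mu$. It also contains the limit of $\lambda_1$ when $\theta<\theta_*$. On this interval define
$$f(x)=\frac{c_+}{(\omega_+-x)^2}+\frac{c_-}{(x-\omega_-)^2}.$$
The function $f$ depends on $\gamma$ only.

**Theorem 1.** *Under Conditions 1 and 2, the following limits hold in probability.*

*(i) If $0\le\theta<\theta_*$, then*
$$\|p\bar P-f(M)\|\to0 .$$

*(ii) If $\theta>\theta_*$, then*
$$\Big\|\bar P-\frac{\Delta(\theta)}{1-\gamma/\theta^2}\,\hat a\hat a^\top\Big\|\to0 .$$

**Remark 1.** (i) The accuracy of one partition is measured by $a^\top P_\sigma a$, whose mean given $(M,a)$ is $a^\top\bar Pa$. This mean is $O_P(1/p)$ for $\theta<\theta_*$. For $\theta>\theta_*$ it tends to $\Delta(\theta)/(1+\gamma/\theta)$, which is strictly smaller than the overlap in (2.1).

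(ii) For $\theta<\theta_*$ and $J\to\infty$, the fitted field collapses. Indeed
$$n^{-1}\sum_t\|\tilde P_J(y_t-\bar y)\|^2\le\|M\|\,\|\tilde P_J\|_F^2=O_P(p^{-1}+J^{-1}).$$
The information survives in the eigenvectors of $\tilde P_J$, which is why we add a final eigenanalysis.

### 4.2 On the loading

**Theorem 2.** *Let Conditions 1 and 2 hold.*

*(i) Suppose that either $\sqrt\gamma<\theta<\theta_*$ and $J/(p\log p)\to\infty$, or $\theta>\theta_*$ and $J\to\infty$. Then, in probability,*
$$(\hat a^\top\tilde a_J)^2\to1,\qquad (a^\top\tilde a_J)^2\to\frac{1-\gamma/\theta^2}{1+\gamma/\theta}>0 .$$

*(ii) If $\theta<\theta_*$, then $(a^\top\tilde a_J)^2=O_P(J/p)$ for every sequence $J\ge1$.*

**Remark 2.** (i) HYZ regard the choice of $J$ as unimportant and use $J=100$. Theorem 2 supports this above $\theta_*$. Between the thresholds, $J$ must grow at least in proportion to the number of locations.

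(ii) We do not settle the case $\theta=\theta_*$, or whether the factor $\log p$ is needed. The proofs use rotation invariance. They do not cover a prescribed deterministic loading or unequal nugget variances.

## 5 Numerical properties

The table evaluates the formulas above; it is not a simulation. The last column is the limiting squared overlap of the aggregated estimator as $\theta\uparrow\theta_*$. For one partition the corresponding value is zero.

| $\gamma$ | $\sqrt\gamma$ | $\theta_*$ | Squared overlap |
|---|---|---|---|
| 0.01 | 0.100 | 0.132 | 0.40 |
| 0.1 | 0.316 | 0.378 | 0.24 |
| 1/3 | 0.577 | 0.643 | 0.13 |
| 1 | 1.000 | 1.058 | 0.05 |

As $\gamma\to0$, we have $\theta_*^2/\gamma\to2$. For a very weak factor, aggregation therefore halves the length of series needed for an informative estimate.

## References

Allez, R. and Bouchaud, J.-P. (2014). Eigenvector dynamics under free addition. *Random Matrices Theory Appl.* **3**.

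Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bachoc, C. and Ehler, M. (2013). Tight $p$-fusion frames. *Appl. Comput. Harmon. Anal.* **35**.

Bai, Z. D., Miao, B. and Yao, J.-F. (2003). Convergence rates of spectral distributions of large sample covariance matrices. *SIAM J. Matrix Anal. Appl.* **25**.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **111**.

Biane, P. (1998). Processes with free increments. *Math. Z.* **227**.

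Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* **177**.

Breiman, L. (1996). Bagging predictors. *Machine Learning* **24**.

Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inform. Theory* **62**.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* **264**.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* **47**.

Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.* **49**.

Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time based on latent low-dimensional structures. arXiv:1609.06789.

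James, A. T. and Constantine, A. G. (1974). Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. *Proc. London Math. Soc.* **29**.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169**.

Léger, V. and Chatelain, F. (2025). High-dimensional partial least squares: spectral analysis and fundamental limitations. arXiv:2512.15684.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**.

Mergny, P. and Zdeborová, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Swain, A., Ridout, S. A. and Nemenman, I. (2025). Better together: cross and joint covariances enhance signal detectability in undersampled data. arXiv:2507.22207.

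Tropp, J. A. (2012). A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields* **153**.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

## Appendix: Technical proofs

The proof of Theorem 1(i) has two parts. Lemma 4 computes the average when partitions are replaced by uniformly random decompositions of $\mathbb R^p$ into two orthogonal subspaces. Lemma 7 shows that the average over actual partitions differs from it by $o_P(1/p)$.

Constants $c,C>0$ do not depend on $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-k})$ for every $k$. Convergence w.o.p. means that each fixed tolerance is met w.o.p. We write $\mu(k)=\int k\,d\mu$.

### A.1 Preliminaries

Convergence in probability can be checked along subsequences. We may therefore condition on $\{x_t\}$ and treat it as deterministic. Rotating the time axis gives
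$$M=M_0+bb^\top,\qquad M_0=ZZ^\top/n .$$
Here $Z$ is a $p\times(n-2)$ standard Gaussian matrix. The vector $b$ is independent of $Z$, has a rotation invariant density, and satisfies $\|b\|^2\to\theta+\gamma$ w.o.p.

Let $\mathcal G$ be the set of symmetric matrices $D$ with $D^2=I$ and $\operatorname{tr}D=0$, equipped with its invariant probability measure. For $D\in\mathcal G$, put
$$H=M-DMD,\qquad D_+=I,\qquad D_-=D .$$
The letters $\alpha,\beta$ denote signs. Let $s$ be the largest eigenvalue of $H$, let $w$ be a corresponding unit eigenvector, and set $w^\alpha=D_\alpha w$. Since $DHD=-H$, we have $Hw^\alpha=\alpha sw^\alpha$. Define
$$P=w^+w^{+\top}+w^-w^{-\top}.$$
For $D=\operatorname{diag}(\sigma)$ we have $w^\pm=(u_\sigma\pm v_\sigma)/\sqrt2$, so $P=P_\sigma$.

Write $M=O^\top\Lambda O$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $O$ is Haar orthogonal and independent of $\Lambda$. For a function $F$ on $\mathcal G$, put
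$$\mathcal AF(O)=\mathrm E_\sigma F\big(O\operatorname{diag}(\sigma)O^\top\big).$$
If $P=P(D)$ is computed with $\Lambda$ in place of $M$, then
$$\bar P=O^\top(\mathcal AP)O.\tag{A.1}$$

Let $X_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ denote differentiation along the circle $\phi\mapsto e^{\phi X_{ij}}De^{-\phi X_{ij}}$. Let $\Pi_k$ be the $L^2$ projection onto polynomials of degree at most $k$ in the entries of $D$. It commutes with each $\partial_{ij}$. For vector- or matrix-valued $F$, write $\|F\|_r=(\mathrm E\|F\|_F^r)^{1/r}$.

We use two standard facts. They follow from the logarithmic Sobolev inequality and the spectrum of the Laplacian on $SO(p)$; for the former see Section 4.4 of Anderson, Guionnet and Zeitouni (2010).

**(H1)** A function on $\mathcal G$ that is $L$-Lipschitz for $\|\cdot\|_F$ deviates from its mean, or its median, by more than $t$ with probability at most $Ce^{-cpt^2/L^2}$.

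**(H2)** A polynomial $F$ of degree at most $k$ on $\mathcal G$, or on the unit sphere, satisfies $\|F\|_r\le C_{k,r}\|F\|_2$. On $\mathcal G$ it also satisfies $\sum_{i<j}\|\partial_{ij}F\|_2^2\le C_kp\|F\|_2^2$. By duality, $\|\Pi_kF\|_2\le C_k\|F\|_{4/3}$ for every $F$.

### A.2 The spectral edge for one partition

Let $K(g)=1/g+1/(1-\gamma g)$. For $0<|g|<1/(\gamma+\sqrt\gamma)$, this is the inverse of the Stieltjes transform $\int(z-y)^{-1}\mu(dy)$. Put
$$g_*=\frac1{\theta_*+\gamma},\qquad\rho_+(y)=\frac1{\omega_+-y},\qquad\rho_-(y)=\frac1{y-\omega_-}.$$
Then $\omega_\pm=K(\pm g_*)$ and $c_\pm=-K'(\pm g_*)$. Hence $\mu(\rho_\alpha)=g_*$, and $\mu_\alpha=c_\alpha\rho_\alpha^2\mu$ is a probability measure.

Set $S(g)=K(g)-K(-g)-1/g$ and $s_*=S(g_*)$. Since $g^2S'(g)=-\Delta(1/g-\gamma)$, the function $S$ decreases on $(0,g_*)$ and $S'(g_*)=0$.

Let $\mathsf m_1,\mathsf m_2$ be free variables with law $\mu$ under a faithful trace $\tau$. Put $\mathsf h=\mathsf m_1-\mathsf m_2$, $G(z)=\tau((z-\mathsf h)^{-1})$ and $\omega=K\circ G$. By the subordination theorem of Biane (1998), $\omega$ maps the upper half-plane into itself, and for every polynomial $k$,
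$$\tau\big(k(\mathsf m_1)(z-\mathsf h)^{-1}\big)=\int\frac{k(y)}{\omega(z)-y}\,\mu(dy).\tag{A.2}$$

Let $\psi_\delta$ equal $0$ below $s_*-2\delta$, equal $1$ above $s_*-\delta$, and be linear in between.

**Lemma 1.** *(i) We have $\|\mathsf h\|=s_*$, and $G(\pm S(g))=\pm g$ for $0<g<g_*$. Thus $\omega$ maps $(s_*,\infty)$ onto $(\omega_+,\infty)$ and $(-\infty,-s_*)$ onto $(-\infty,\omega_-)$, increasingly.*

*(ii) For every polynomial $k$, as $\delta\to0$,*
$$\big\|\psi_\delta(\alpha\mathsf h)\{k(\mathsf m_1)-1_{\alpha=\beta}\mu_\alpha(k)\}\psi_\delta(\beta\mathsf h)\big\|=O(\sqrt\delta).$$

**Proof.** We use an operator inequality of the kind used by Lehner (1999). On the free product Hilbert space, let $Q_j$ project onto the span of the vacuum and the reduced words that do not begin in the $j$th algebra. Then $Q_1+Q_2\ge1$.

For each $j$, the space is a tensor product of $L^2(\mu)$ with another space. The variable $\mathsf m_j$ acts on the first factor, and $Q_j$ projects that factor onto the constants. Hence $Q_j\varphi(\mathsf m_j)Q_j=\mu(\varphi)Q_j$ for continuous $\varphi$. By the Cauchy–Schwarz inequality,
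$$T_{j,\alpha}:=g_*\rho_\alpha(\mathsf m_j)^{-1}-Q_j\ge0.$$
It follows that
$$g_*(s_*-\alpha\mathsf h)=g_*\rho_\alpha(\mathsf m_1)^{-1}+g_*\rho_{-\alpha}(\mathsf m_2)^{-1}-1\ \ge\ T_{1,\alpha}+T_{2,-\alpha}.\tag{A.3}$$
In particular $\|\mathsf h\|\le s_*$.

Additivity of the $R$-transform gives $G(S(g))=g$ for small $g>0$, and analytic continuation extends this to $(0,g_*)$. As $S'(g_*)=0$, the function $G$ cannot be analytic at $s_*$. Since $G$ is odd, (i) follows.

By (A.3), $0\le\psi_\delta(\alpha\mathsf h)T_{1,\alpha}\psi_\delta(\alpha\mathsf h)\le2g_*\delta$. So $T_{1,\alpha}\psi_\delta(\alpha\mathsf h)=O(\sqrt\delta)$ in norm, which means that
$$\psi_\delta(\alpha\mathsf h)=g_*^{-1}\rho_\alpha(\mathsf m_1)Q_1\psi_\delta(\alpha\mathsf h)+O(\sqrt\delta).$$
Therefore
$$\psi_\delta(\alpha\mathsf h)k(\mathsf m_1)\psi_\delta(\beta\mathsf h)=g_*^{-2}\mu(k\rho_\alpha\rho_\beta)\,\psi_\delta(\alpha\mathsf h)Q_1\psi_\delta(\beta\mathsf h)+O(\sqrt\delta).$$
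Comparing with the case $k=1$, the left side equals
$$\frac{\mu(k\rho_\alpha\rho_\beta)}{\mu(\rho_\alpha\rho_\beta)}\,\psi_\delta(\alpha\mathsf h)\psi_\delta(\beta\mathsf h)+O(\sqrt\delta).$$
The ratio is $\mu_\alpha(k)$ when $\alpha=\beta$, and the product of the two cutoffs vanishes when $\alpha\ne\beta$. ∎

Define
$$\Theta_\delta=\max_{\alpha,\beta,\ 0\le l\le2}\big\|\psi_\delta(H)\{D_\alpha M^lD_\beta-1_{\alpha=\beta}\mu_\alpha(y^l)I\}\psi_\delta(H)\big\|.$$

**Lemma 2.** *Fix a partition and let $D=\operatorname{diag}(\sigma)$.*

*(i) For every $\theta$, the second largest eigenvalue of $H$ is at most $s_*+o_P(1)$.*

*(ii) If $\theta<\theta_*$, there are constants $s_p\to s_*$ such that $|s-s_p|\le p^{-3/5}$ w.o.p.*

*(iii) If $\theta<\theta_*$ and $\epsilon>0$, then $\Pr(\Theta_\delta>\epsilon)\to0$ for all sufficiently small $\delta$.*

**Proof.** Put $H_0=M_0-DM_0D$, with eigenvalues $s_1^0\ge s_2^0\ge\cdots$. Then
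$$H=H_0+bb^\top-Dbb^\top D.\tag{A.4}$$

The matrices $M_0$ and $D$ are asymptotically free. Since $D^2=I$ and $\operatorname{tr}D=0$, the definition of freeness shows that $(M_0,DM_0D)$ converges in distribution to $(\mathsf m_1,\mathsf m_2)$.

The convergence is also strong, meaning that operator norms of polynomials converge. Indeed, Fan, Sun and Wang (2021) prove strong convergence for GOE matrices together with strongly convergent deterministic matrices. Apply this to a GOE matrix of order $p+n-2$ whose off-diagonal block is proportional to $Z$, together with $D\oplus0$.

In particular $s_1^0\to s_*$. Part (i) follows from (A.4) and interlacing.

For (ii), let $Z_2$ contain the rows of $Z$ in the second half, and put $\Sigma=Z_2Z_2^\top/n$. Given $Z_2$, the numbers $(s_k^0)^2$, $k\le m$, are $4m/n$ times the eigenvalues of the uncentred sample covariance matrix of $m$ independent $N(0,\Sigma)$ vectors. The associated deformed Marchenko–Pastur law has right edge
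$$e(\Sigma)=\min_{t>\|\Sigma\|}\ t^2m^{-1}\operatorname{tr}(t-\Sigma)^{-1}.$$

We use edge rigidity (Knowles and Yin, 2017, Theorem 3.14, for the rightmost edge). Suppose that $\Sigma$ is bounded, its spectrum is not concentrated at zero, and the minimiser stays away from $\|\Sigma\|$. Then the law has a square-root edge. Moreover, for any $\epsilon>0$, each of the largest $cm$ eigenvalues is within $m^{-2/3+\epsilon}$ of the corresponding quantile w.o.p.

Our $\Sigma$ satisfies these hypotheses w.o.p. For the last one, the function being minimised is convex, and its limit has derivative $-\infty$ at the Marchenko–Pastur edge $\lim\|\Sigma\|$. By Gaussian concentration of linear spectral statistics, $e(\Sigma)$ is within $p^{-3/4}$ of a constant w.o.p. Consequently there are constants $s_p\to s_*$ such that, w.o.p.,
$$|s_1^0-s_p|+|s_2^0-s_p|\le p^{-5/8},\qquad s_k^0\le s_p+p^{-5/8}-c(k/p)^{2/3}\quad(k\le p).$$
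Interlacing gives $s\ge s_2^0$, which is the lower bound in (ii).

Put $z_p=s_p+p^{-3/5}$ and $G_0=(z_p-H_0)^{-1}$. The $k$th eigenvalue of $G_0$ lies in $(0,C(p/k)^{2/3}]$ w.o.p. This bound is uniformly integrable in $k/p$, and the spectral distribution of $H_0$ converges w.o.p. Hence $p^{-1}\operatorname{tr}G_0\to G(s_*)=g_*$ w.o.p.

The same bound gives $\|G_0\|_F=O(p^{2/3})$. The direction of $b$ is uniform and independent of $G_0$, so (H2) yields
$$b^\top G_0b\to(\theta+\gamma)g_*<1\quad\text{w.o.p.}$$
Thus, for some $c_0>0$, w.o.p.
$$H_0+(1+c_0)bb^\top\preceq z_pI.\tag{A.5}$$
This gives the upper bound in (ii).

For (iii), let $v$ be any unit vector in the range of $\psi_\delta(H)$. By (A.4) and (A.5), for large $p$,
$$c_0(b^\top v)^2+(b^\top Dv)^2\le z_p-v^\top Hv\le3\delta .$$
Hence $\|(M-M_0)D_\alpha v\|\le C\sqrt\delta$ and $v^\top(z_p-H_0)v\le C\delta$. The second bound implies $\|v-\psi_{\sqrt\delta}(H_0)v\|\le C\delta^{1/4}$.

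In a bilinear form between two such vectors, we may therefore replace $M^l$ by $M_0^l$ for $l\le2$ and insert $\psi_{\sqrt\delta}(H_0)$ on both sides. The error is $O(\delta^{1/4})$. Now $\psi_{\sqrt\delta}(H_0)D_\alpha=D_\alpha\psi_{\sqrt\delta}(\alpha H_0)$. Strong convergence and Lemma 1(ii) give $\Theta_\delta\le C\delta^{1/4}+o_P(1)$. ∎

### A.3 Averaging over all subspaces

From now on we replace $M$ by $\Lambda$, condition on $\Lambda$, and let $D$ be uniform on $\mathcal G$. After passing to subsequences, we may assume that $\Lambda$ is deterministic and has the following properties.

**(a)** The eigenvalue limits of Section 2.2 hold. Every interval in $(0,\infty)$ of length $2p^{-1/20}$ contains $O(p^{39/40})$ eigenvalues.

**(b)** Lemma 2(i) holds. If $\theta<\theta_*$, then Lemma 2(iii) holds, $s\to s_*$ in probability, and $\operatorname{Var}(s)=O(p^{-7/6})$.

**(c)** For almost every $D$, the eigenvalue $s$ is simple along each circle defining a $\partial_{ij}$.

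The count in (a) follows from interlacing and two facts about $M_0$. Its spectral distribution is within Kolmogorov distance $O_P(p^{-1/8})$ of the Marchenko–Pastur law with the finite-sample ratio (Bai, Miao and Yao, 2003). The density of that law is at most $Cy^{-1/2}$.

Property (b) follows from Lemma 2 and Markov's inequality, which give $\operatorname{Var}(s\mid\Lambda)=O_P(p^{-6/5})$.

For (c), split $Y=(\sqrt n\,b,Z)$ into its two halves $Y_1,Y_2$. For fixed $Y_2$ of rank at least two, the largest singular value of $Y_1Y_2^\top$ is multiple only on a semialgebraic set of $Y_1$ of codimension at least two. The remaining $Y_2$ also form a set of codimension at least two. In singular value coordinates, the exceptional pairs $(\Lambda,D)$ therefore have codimension at least two. The circles meeting them cover a null set.

**Lemma 3.** *Let $i=i_p$ satisfy $\lambda_i\to x$. The spectral measure of $H$ at $e_i$ converges weakly, in probability, to a probability measure $\nu_x$ with Stieltjes transform $1/(\omega(z)-x)$.*

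**Proof.** Expand $1/(\omega(z)-y)=\sum_k\pi_k(y)z^{-k-1}$ near infinity. Each $\pi_k$ is a polynomial of degree $k$.

By the Weingarten formula (Collins and Śniady, 2006), $\mathrm EH^k=\pi_{k,p}(\Lambda)$ for a polynomial $\pi_{k,p}$ of degree at most $k$. Its coefficients may depend on traces of powers of $\Lambda$. Asymptotic freeness and (A.2) give
$$p^{-1}\operatorname{tr}\{\Lambda^j\pi_{k,p}(\Lambda)\}\to\tau(\mathsf m_1^j\mathsf h^k)=\mu(y^j\pi_k),\qquad0\le j\le k.$$
The moment matrices of $\mu$ are invertible, so $\pi_{k,p}\to\pi_k$ coefficientwise. By (H1), $(H^k)_{ii}\to\pi_k(x)$ in probability. Since $\|H\|$ is bounded, the lemma follows. ∎

The matrix $\mathrm EP$ is diagonal, since it is invariant under conjugation by diagonal sign matrices.

**Lemma 4.** *If $\theta<\theta_*$, then $\|p\,\mathrm EP-f(\Lambda)\|\to0$.*

**Proof.** By compactness, it suffices to take indices $i=i_p$ with $\lambda_i\to x\in(\omega_-,\omega_+)$ and prove that
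$$\mathrm EV^\alpha\to c_\alpha\rho_\alpha(x)^2,\qquad\text{where }V^\alpha=p(w_i^\alpha)^2.$$
We integrate by parts on $\mathcal G$. Small eigenvalue gaps make the derivatives singular. We shall see that, for each sign $\alpha$, their contribution reduces to one nonnegative quantity, which can be eliminated using two test functions.

*Step 1: a cutoff.* Put $r_\delta(y)=(1-\psi_\delta(y))/(s_*-y)$, with $r_\delta(s_*)=0$. Let $\Gamma$ be the largest of $\Theta_{2\delta}$, $\delta^{-2}|s-s_*|$ and the quantities
$$\big|(D_\alpha r_\delta(H)D_\beta)_{ii}-1_{\alpha=\beta}\rho_\alpha(x)\big|,\qquad\big|p^{-1}\operatorname{tr}(D_\alpha r_\delta(H)D_\beta\Lambda^l)-1_{\alpha=\beta}\mu(y^l\rho_\alpha)\big|,$$
taken over all signs and $0\le l\le2$.

For $\alpha\ne\beta$, the entry and the trace are odd functions of $D$, so they tend to zero by (H1). For $\alpha=\beta$, they tend to $\int r_\delta(\alpha y)\nu_x(dy)$ and $\tau(r_\delta(\alpha\mathsf h)\mathsf m_1^l)$. By Lemma 1(i), Lemma 3, (A.2) and monotone convergence, these limits increase to $\rho_\alpha(x)$ and $\mu(y^l\rho_\alpha)$ as $\delta\downarrow0$.

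Given a small $\epsilon>0$, we can thus fix a small $\delta$ such that $\Pr(\Gamma>\epsilon/2)\to0$. The function $\Gamma$ is Lipschitz with a constant free of $p$. Hence (H1) gives $\Pr(\Gamma>\epsilon)\le Ce^{-cp}$. Put
$$\chi=\min\{1,(2-\Gamma/\epsilon)_+\}.$$
Below, $p$ is large, and the constants in $O(\cdot)$ do not depend on $\epsilon$ or $\delta$.

*Step 2: differentiation.* Let $R\succeq0$ be the inverse of $s-H$ on $w^\perp$, with $Rw=0$. Put $\xi_j^\alpha=D_\alpha(e_iw_j^\alpha+e_jw_i^\alpha)$.

Rotating $D$ is equivalent to rotating $\Lambda$ in the opposite direction and then rotating the eigenvector. The derivative of $\Lambda$ in that rotation is $(\lambda_i-\lambda_j)(e_ie_j^\top+e_je_i^\top)$. First-order perturbation theory therefore gives
$$\partial_{ij}w^\alpha=X_{ij}w^\alpha+(\lambda_i-\lambda_j)D_\alpha R(\xi_j^+-\xi_j^-),$$
and so
$$\partial_{ij}(w_i^\alpha w_j^\alpha)=(w_j^\alpha)^2-(w_i^\alpha)^2-(\lambda_j-\lambda_i)\,\xi_j^{\alpha\top}R(\xi_j^+-\xi_j^-).\tag{A.6}$$

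For a fixed affine function $q$, put
$$T^\alpha(q)=\sum_jq(\lambda_j)\,\partial_{ij}(w_i^\alpha w_j^\alpha).$$
By (c), $w_i^\alpha w_j^\alpha$ is smooth on almost every circle. It is bounded and semialgebraic, so its total variation on a circle is bounded in terms of $p$ alone. Thus $T^\alpha(q)$ is integrable and integration by parts is valid. The derivatives of $\chi$ are bounded and vanish almost everywhere on $\{\Gamma\le\epsilon\}$. Hence
$$\mathrm E\{\chi T^\alpha(q)\}\to0.\tag{A.7}$$

*Step 3: evaluation on $\{\chi>0\}$.* Put $k(y)=q(y)(y-\lambda_i)$ and $A^{\alpha\beta}=D_\alpha k(\Lambda)D_\beta$. Expanding the vectors $\xi_j^\alpha$ gives
$$\begin{aligned}U^{\alpha\beta}(R):=\sum_jk(\lambda_j)\xi_j^{\alpha\top}R\xi_j^\beta={}&(D_\alpha RD_\beta)_{ii}\,w^\top A^{\alpha\beta}w+w_i^\alpha w_i^\beta\operatorname{tr}(RA^{\beta\alpha})\\&+w_i^\beta\,e_i^\top D_\alpha RA^{\beta\alpha}w+w_i^\alpha\,e_i^\top D_\beta RA^{\alpha\beta}w.\end{aligned}\tag{A.8}$$
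Write $R=R_1+R_2$ with $R_1=\psi_\delta(H)R\succeq0$. Define
$$\mathcal E^\alpha=(D_\alpha R_1D_\alpha)_{ii}+(w_i^\alpha)^2\operatorname{tr}R_1\ge0,\qquad\mathcal E=\mathcal E^++\mathcal E^-,\qquad V=V^++V^-.$$

The matrix $\psi_{2\delta}(H)$ fixes both $w$ and the range of $R_1$. The compression of $A^{\alpha\beta}$ to their span is therefore $1_{\alpha=\beta}\mu_\alpha(k)I+O(\epsilon)$ in operator norm. This evaluates the first two terms of $U^{\alpha\beta}(R_1)$.

Since $R_1w=0$, the third term is bounded by
$$C\epsilon\,|w_i^\beta|\,(D_\alpha R_1D_\alpha)_{ii}^{1/2}\,\|R_1\|^{1/2}\le C\epsilon\,\mathcal E.$$
The fourth is bounded in the same way. Thus
$$U^{\alpha\beta}(R_1)=1_{\alpha=\beta}\mu_\alpha(k)\mathcal E^\alpha+O(\epsilon\mathcal E).$$

Next, $\|R_2-r_\delta(H)\|=O(\epsilon)$. The definition of $\Gamma$ evaluates the first two terms of $U^{\alpha\beta}(R_2)$. The last two are $O(\delta^{-1}\sqrt{V/p})$. Hence
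$$U^{\alpha\beta}(R_2)=1_{\alpha=\beta}\{\mu_\alpha(k)\rho_\alpha(x)+V^\alpha\mu(k\rho_\alpha)\}+O(\epsilon(1+V)).$$

Also $\sum_jq(\lambda_j)(w_j^\alpha)^2=\mu_\alpha(q)+O(\epsilon)$. Summing (A.6), we obtain
$$T^\alpha(q)=\mu_\alpha(q)-V^\alpha\mu(q)-\alpha\big[\mu_\alpha(k)\{\rho_\alpha(x)+\mathcal E^\alpha\}+V^\alpha\mu(k\rho_\alpha)\big]+O(\epsilon(1+V+\mathcal E)).$$
Within this error we may replace $\lambda_i$ by $x$ in $k$. Now use $\alpha(y-x)=1/\rho_\alpha(x)-1/\rho_\alpha(y)$ and $\mu_\alpha=c_\alpha\rho_\alpha^2\mu$. The result is
$$T^\alpha(q)=\frac{\mu(q\rho_\alpha)}{\rho_\alpha(x)}\{c_\alpha\rho_\alpha(x)^2-V^\alpha\}+c_\alpha\Big\{\mu(q\rho_\alpha)-\frac{\mu(q\rho_\alpha^2)}{\rho_\alpha(x)}\Big\}\mathcal E^\alpha+O(\epsilon(1+V+\mathcal E)).\tag{A.9}$$

*Step 4: elimination.* The functionals $q\mapsto\mu(q\rho_\alpha)$ and $q\mapsto\mu(q\rho_\alpha^2)$ are linearly independent on affine functions. Indeed, their determinant at $q=1$ and $q=1/\rho_\alpha$ is $\mu(\rho_\alpha)^2-\mu(\rho_\alpha^2)\ne0$. We can therefore choose two affine functions, independent of $\epsilon$, for which the main term in (A.9) equals $c_\alpha\rho_\alpha(x)^2-V^\alpha$ and $\mathcal E^\alpha$, respectively.

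For small $\epsilon$, the second choice shows that $\chi\mathcal E$ is integrable, since $T^\alpha(q)$ is integrable and $V\le2p$. Multiply by $\chi$, take expectations for both choices, and use (A.7). For large $p$ this gives
$$\sum_\alpha\big|c_\alpha\rho_\alpha(x)^2-\mathrm E\chi V^\alpha\big|+\mathrm E\chi\mathcal E\le C\epsilon\,(1+\mathrm E\chi V+\mathrm E\chi\mathcal E).$$
The last two terms on the right can be absorbed, so the left side is $O(\epsilon)$. Finally, $\mathrm E(1-\chi)V\le Cpe^{-cp}$. Letting $\epsilon\to0$ completes the proof. ∎

### A.4 From subspaces to partitions

Under $O(p)$, the space $L^2(\mathcal G)$ is an orthogonal sum of inequivalent irreducible spaces $\mathcal V_\kappa$. Here $\kappa$ ranges over integer partitions with at most $m$ parts, and $\mathcal V_\kappa$ has highest weight $2\kappa$. The range of $\Pi_k$ is $\bigoplus_{|\kappa|\le k}\mathcal V_\kappa$. See James and Constantine (1974), and Section 5.2 of Bachoc and Ehler (2013).

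Write $F_{(k)}=(\Pi_k-\Pi_{k-1})F$. This component has parity $(-1)^k$ under $D\mapsto-D$.

**Lemma 5.** *For every square integrable $F$,*
$$\|\mathcal AF\|_2^2\le C\sum_kp^{-\min(k,6)/2}\|F_{(k)}\|_2^2.$$

**Proof.** Let $\phi_\kappa\in\mathcal V_\kappa$ be the zonal function at $D_0=\operatorname{diag}(I_m,-I_m)$, normalised by $\phi_\kappa(D_0)=1$. For $F\in\mathcal V_\kappa$, Schur orthogonality gives
$$\mathrm E\{F(OD_0O^\top)F(ODO^\top)\}=\phi_\kappa(D)\|F\|_2^2,$$
and cross terms between different $\kappa$ vanish. Expand the square of $\mathcal AF$ as an average over two partitions, and permute coordinates so that the first is $D_0$. It then suffices to show that
$$\mathrm E_\sigma|\phi_\kappa(\operatorname{diag}\sigma)|\le Cp^{-\min(|\kappa|,6)/2}.\tag{A.10}$$

Let $\Omega=2^{-1/2}(I_m,\ \mathrm iI_m)^\top$, so that $\Omega^\top\Omega=0$ and $\Omega^\top D_0\Omega=I_m$. A subscript $[j]$ denotes the leading $j\times j$ block. The function
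$$D\mapsto\prod_{j=1}^m\{\det(\Omega^\top D\Omega)_{[j]}\}^{\kappa_j-\kappa_{j+1}}$$
is a highest weight vector of weight $2\kappa$ for the isotropic flag given by the columns of $\Omega$. It therefore belongs to $\mathcal V_\kappa$. It equals $1$ at $D_0$, so its average over $O(m)\times O(m)$ is $\phi_\kappa$.

Write $\operatorname{diag}\sigma=\sigma^{(1)}\oplus\sigma^{(2)}$, and let $U_1,U_2$ be independent Haar matrices in $O(m)$. We have shown that
$$\phi_\kappa(\operatorname{diag}\sigma)=\mathrm E\prod_j(\det W_{[j]})^{\kappa_j-\kappa_{j+1}},\qquad W=\tfrac12\big(U_1^\top\sigma^{(1)}U_1-U_2^\top\sigma^{(2)}U_2\big).$$
Since $\|W\|\le1$, every determinant here has modulus at most one. With $\sigma$ also random, concentration for Haar matrices and for the hypergeometric law gives $\mathrm E|W_{jl}|^r\le C_rp^{-r/2}$.

Let $\ell$ be the number of parts of $\kappa$. If $\ell\le6$, the product is at most $\|W_{[6]}\|^{\min(|\kappa|,6)}$ in modulus, and (A.10) follows.

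If $\ell>6$, the product is at most
$$|\det W_{[\ell]}|\le A_\ell^{\ell/2},\qquad\text{where }A_\ell=\ell^{-1}\|W_{[\ell]}\|_F^2\le1.$$
Minkowski's inequality gives $\mathrm EA_\ell^r\le C_r(\ell/p)^r$. Taking $r=3$ for $\ell<12$, and $r=6$ for $12\le\ell\le\sqrt p$, gives the bound $O(p^{-3})$.

Finally, suppose $\ell>\sqrt p$. Each $2We_j$ is a difference of two unit vectors. By the same concentration bounds, their inner product has $r$th absolute moment $O(p^{-r/2})$. Hence $A_\ell\le\max_j\|We_j\|^2\le3/4$ w.o.p., and (A.10) follows again. ∎

The next lemma rests on the principle that an unusually small variance of a maximum forces the maximiser to be sensitive to noise (Chatterjee, 2014; Bordenave, Lugosi and Zhivotovskiy, 2020).

**Lemma 6.** *If $\theta<\theta_*$, then $\|\Pi_4P\|_2\le Cp^{-1/160}$.*

**Proof.** Put $N=w^+w^{+\top}-w^-w^{-\top}$. Since $DND=-N$,
$$sP=HN=\Lambda N+D\Lambda ND.$$
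Conjugation by $D$ preserves Frobenius norms and raises degrees by at most two. Testing against polynomials of degree four therefore gives
$$(\mathrm Es)\|\Pi_4P\|_2\le2\|\Pi_6(\Lambda N)\|_2+\{2\operatorname{Var}(s)\}^{1/2}.\tag{A.11}$$
We bound $\|\Pi_6(\Lambda N)\|_2^2=\sum_{i,j}\lambda_i^2\|\Pi_6N_{ij}\|_2^2$. Put $\eta=p^{-1/20}$.

The perturbation calculation leading to (A.6) gives $\partial_{ij}s=2(\lambda_i-\lambda_j)N_{ij}$. By (H2) and (b), the pairs with $|\lambda_i-\lambda_j|>\eta$ contribute at most
$$C\eta^{-2}\sum_{i<j}\|\partial_{ij}\Pi_6(s-\mathrm Es)\|_2^2\le C\eta^{-2}p\operatorname{Var}(s)\le Cp^{-1/15}.$$

Every other pair belongs to some $I_l\times I_l$, where $I_l=\{i:l\eta\le\lambda_i<(l+2)\eta\}$ and $l\ge0$. The block $l=0$ contributes $O(\eta^2)$.

For $l\ge1$, let $N^{(l)}$ be the corresponding block of $N$. We have $\|N^{(l)}\|_F\le\sum_{i\in I_l}P_{ii}\le2$. By Lemma 4, this sum has mean at most $C|I_l|/p$. So (H2) gives
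$$\|\Pi_6N^{(l)}\|_2^2\le C\|N^{(l)}\|_{4/3}^2\le C(|I_l|/p)^{3/2}.$$
By (a) and $\sum_l|I_l|\le2p$, these bounds sum to $O(p^{-1/80})$. Since $\mathrm Es\to s_*>0$, the lemma follows from (A.11). ∎

**Lemma 7.** *If $\theta<\theta_*$, then $p\|\mathcal AP-\mathrm EP\|\to0$ in probability.*

**Proof.** The function $P$ is even in $D$, so only even components occur. Lemmas 5 and 6 give
$$p^2\big\|\mathcal A(P-\mathrm EP-P_{(2)})\big\|_2^2\le C\|P_{(4)}\|_2^2+C/p\to0.$$
It remains to bound the operator norm of $B=p\,\mathcal AP_{(2)}$.

*Step 1: the variance.* Fix a unit vector $e$ with $P_{(2)}e\not\equiv0$, and put $\zeta=P_{(2)}e/\|P_{(2)}e\|_2$. Since $P\succeq0$, and $\zeta\zeta^\top$ has degree four,
$$\|P_{(2)}e\|_2^2=(\mathrm E\,\zeta^\top Pe)^2\le(e^\top\mathrm EP\,e)\,\mathrm E\,\zeta^\top P\zeta\le\|\mathrm EP\|\,\|\Pi_4P\|_2\,\|\zeta\|_4^2.$$
By Lemmas 4 and 6 and (H2), this is at most $Cp^{-1-1/160}$. Applying Lemma 5 to $P_{(2)}e$ and maximising over $e$ gives
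$$\|\mathrm EB^2\|\le Cp^{-1/160}.\tag{A.12}$$

*Step 2: a sum over locations.* Let $o_1,\dots,o_p$ be the columns of $O$. Write $P_{(2)}(D)=\mathcal Q(D,D)+\text{constant}$, with $\mathcal Q$ bilinear. Since $\mathrm E\sigma_j\sigma_l=-1/(p-1)$ for $j\ne l$, and $\sum_lo_lo_l^\top=I$,
$$\mathcal AP_{(2)}=\frac p{p-1}\sum_l\mathcal Q(o_lo_l^\top,o_lo_l^\top)+\text{constant}.$$
Thus $B=\sum_l\Xi(o_l)$, where $\Xi$ is an even polynomial of degree at most four on the sphere, with symmetric matrix values.

The constant component of $\Xi$ vanishes because $\mathrm EB=0$. Its harmonic component of degree two sums to zero over any orthonormal basis. We may therefore take $\Xi$ to be a spherical harmonic of degree four.

By the Funk–Hecke formula, the average of $\Xi$ over the unit vectors $v$ with $v^\top o=t$ is $L(t)\Xi(o)$, where
$$L(t)=\frac{(p+2)(p+4)t^4-6(p+2)t^2+3}{p^2-1}.$$
Hence $\mathrm EB^2=p\{1+(p-1)L(0)\}\,\mathrm E\Xi^2$. As $L(0)>0$, (A.12) yields
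$$\mathrm E\|\Xi\|_F^2\le p\|\mathrm E\Xi^2\|\le Cp^{-1/160}.\tag{A.13}$$

*Step 3: comparison with independent summands.* We adapt the Gaussian comparison of Tropp (2012). Let $OT$ be the polar decomposition of a $p\times p$ standard Gaussian matrix. Its normalised columns $v_l=OTe_l/\|Te_l\|$ are independent and uniform on the sphere.

The matrix $T$ is independent of $O$, and its law is invariant under orthogonal conjugation. The Funk–Hecke formula gives
$$\mathrm E\Big\{\sum_l\Xi(v_l)\,\Big|\,O\Big\}=\mathrm EL\big(T_{11}/\|Te_1\|\big)\,B.$$
By the quarter-circle law, the scalar factor tends to $(8/3\pi)^4>0$.

Now use Jensen's inequality and the bound for sums of independent centred matrices in Theorem I of Tropp (2016):
$$\mathrm E\|B\|\le C\,\mathrm E\Big\|\sum_l\Xi(v_l)\Big\|\le C\big(p\|\mathrm E\Xi^2\|\log p\big)^{1/2}+C\log p\,\big(\mathrm E\max_l\|\Xi(v_l)\|^2\big)^{1/2}.$$
By (H2) and (A.13), the last expectation is at most $C_rp^{1/r-1/160}$ for every $r\ge1$. Taking $r=320$ shows that $\mathrm E\|B\|\to0$. ∎

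### A.5 Proofs of the theorems

**Proof of Theorem 1.** Part (i) follows from (A.1) and Lemmas 4 and 7.

For (ii), Lemma 5 and the evenness of $P$ give $\|\mathcal AP-\mathrm EP\|_2^2\le C/p$. It therefore suffices to find the diagonal of $\mathrm EP$. The entry $P_{ii}$ is the mass that the spectral measure of $H$ at $e_i$ puts on $\{-s,s\}$.

Put $g=1/(\theta+\gamma)<g_*$. By (2.1), $\lambda_1\to K(g)>\omega_+$. By Lemmas 1(i) and 3, the measure $\nu_{K(g)}$ has exactly one atom and no other mass outside $[-s_*,s_*]$. The atom is at $S(g)$, and its mass is
$$\frac1{\omega'(S(g))}=\frac{S'(g)}{K'(g)}=\frac{\Delta(\theta)}{1-\gamma/\theta^2}.$$
By Lemma 2(i), only the largest eigenvalue can produce this atom. Hence $s\to S(g)$, and $P_{11}$ converges to the displayed mass.

For indices $i\ge2$, every limit point $x$ of $\lambda_i$ lies in $(\omega_-,\omega_+)$. Then $\nu_x$ has no mass outside $[-s_*,s_*]$, so $P_{ii}\to0$ in probability. Bounded convergence and compactness give $\max_{i\ge2}\mathrm EP_{ii}\to0$. Now apply (A.1). ∎

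**Proof of Theorem 2.** (i) If $\theta>\theta_*$, we have $\mathrm E(\|\tilde P_J-\bar P\|_F^2\mid M)\le2/J$. The claim follows from Theorem 1(ii), the Davis–Kahan inequality and (2.1).

Suppose that $\sqrt\gamma<\theta<\theta_*$. Given $M$, the matrices $pP_{\sigma_j}$ are independent and have norm $p$. Their second moment is $p^2\bar P$, which has norm $O_P(p)$. The matrix Bernstein inequality gives
$$p\|\tilde P_J-\bar P\|=O_P\Big(\sqrt{\frac{p\log p}J}+\frac{p\log p}J\Big).$$
Hence $\|p\tilde P_J-f(M)\|\to0$ in probability. It remains to show that $f(\lambda_1)$ exceeds all other $f(\lambda_i)$ by a fixed margin.

Let $x_-$ and $x_+=(1+\sqrt\gamma)^2$ be the extreme points of the support of $\mu$. We claim that $f(x_+)>f(x_-)$. Put $t_\pm=\sqrt\gamma/\theta_\pm$, so that $t_+^2+t_-^2=1$ and $t_+>t_-$. Then
$$f(1+\gamma+\sqrt\gamma\,y)=\frac{t_+^2t_-^2}{\gamma g_*^2}\Big\{\frac1{(1+t_+^2-t_+y)^2}+\frac1{(1+t_-^2+t_-y)^2}\Big\}.$$

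If $\gamma\le1$, the points $x_\pm$ correspond to $y=\pm2$. The claim follows because $(1-t)^{-4}-(1+t)^{-4}$ is strictly increasing on $(0,1)$.

If $\gamma>1$, then $x_-=0$. We have $\omega_+>1/g_*$, $|\omega_-|=(1-1/\theta_-)/g_*>1/(2g_*)$ and $c_\pm=t_\mp^2/g_*^2$. Thus $f(0)\le t_-^2+4t_+^2\le4$. On the other hand, $t_+^2>\gamma g_*^2$ and $t_+>1/2$ give
$$f(x_+)\ge t_-^2(1-t_+)^{-4}\ge(1-t_+)^{-3}>8.$$
This proves the claim.

The function $f$ is strictly convex. It follows that $f\le f(x_+)$ on $[x_-,x_+]$, and that $f$ is strictly increasing on $[x_+,\omega_+)$. By (2.1), $\lambda_1$ converges to a point of $(x_+,\omega_+)$. Thus $\hat a$ is the leading eigenvector of $f(M)$, with an eigenvalue gap converging to a positive constant. The Davis–Kahan inequality and (2.1) complete the proof of (i).

(ii) Since $\tilde P_J\succeq P_{\sigma_1}/J$, its largest eigenvalue is at least $1/J$. Hence
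$$(a^\top\tilde a_J)^2\le J\,a^\top\tilde P_Ja.$$
Given $(M,a)$, the right side has mean $J\,a^\top\bar Pa\le J\|\bar P\|$. By Theorem 1(i), this is $O_P(J/p)$. Markov's inequality completes the proof. ∎
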